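# The Limits of Adversarial Unlearning: Large-Step RCAD Can Create Spurious Features in Multiclass Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

RCAD (Reducing Confidence along Adversarial Directions) regularizes a classifier by raising its entropy on examples generated with a large adversarial step. Setlur et al. explain its benefit with a two-class guarantee for a surrogate objective: weights on pure noise shrink to $\epsilon$ given order $\epsilon^{-4}$ samples. We determine how far this unlearning extends to $K$ classes. We study linear softmax models on Gaussian data, trained by gradient flow on the RCAD objective from small initialization, with entropy weight $\lambda\le1$ and step size $\alpha$ such that $\alpha\lambda^2$ is large.

In this regime RCAD removes the noise weights at infinite data if and only if the class means are affinely independent. Otherwise it creates them. Their long-run relative size is $\Theta((\alpha\lambda^2)^{-1/6}+n^{-1/6})$ for almost every small initialization, so the sample complexity is $\Theta(\epsilon^{-6})$. The cost also grows with $K$. On $\log_2K$ independent copies of the two-class problem with $d\ge16K$ noise features, the large-step limit of RCAD has accuracy tending to zero until $n$ reaches $K^3d$, up to logarithms. Averaging each class already succeeds with $Kd\log_2K$ samples.

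## 1 Introduction

A regularizer is easier to trust when we know which features it removes. RCAD [1] comes with such an account. It moves each training point far along the input gradient of the loss and asks the model to be uncertain there. The step exaggerates the noise features that the model uses, so uncertainty on the new point should make the model drop them. Setlur et al. formalize this for two Gaussian classes and stress that the step must be large. Their largest empirical gains, however, are on benchmarks with 100 or more classes.

With many classes, entropy can be raised in another way. A large step pushes down the true class and the classes with similar weights, and pushes up the dissimilar ones. The prediction stays closer to uniform if all wrong classes are equally similar to the true one. If the true features have too few dimensions to arrange this, the model can use the noise features. We show that large-step RCAD does so.

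The main contribution is a tight limit on unlearning for linear softmax models on Gaussian data. Items 1–3 concern long-run gradient flow from small initialization with $\lambda\le1$ and $\alpha\lambda^2$ large. They hold whether or not gradients pass through the generated example.

1. **A dichotomy (Theorem 5.3).** The relative size of the noise weights is $O(n^{-1/2})$ if the class means are affinely independent. Otherwise, for almost every small initialization, it is $\Theta((\alpha\lambda^2)^{-1/6}+n^{-1/6})$. On symmetric problems of the second kind the excess test error is at best of order $n^{-1/3}$, while class averaging attains $n^{-1}$ (Corollary 5.6).
2. **The weights that RCAD creates (Theorem 5.5).** Given enough noise dimensions and $n\gg\alpha\lambda^2$, almost every convergent trajectory ends with noise weights whose Gram matrix is, to leading order, an explicit function of the true weights.
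3. **A cubic cost in $K$ (Theorem 4.2).** On a product of two-class problems, the large-step limit needs $K^3d$ samples, and this is tight up to powers of $\log K$.

A four-class example with noiseless true features and small noise variance shows that the underlying instability occurs at every $\alpha,\lambda>0$ (Proposition 4.1).

## 2 Related Work

**Entropy objectives and spurious features.** The closest work is [1], which adapts the model and analysis that Chen et al. [2] developed for self-training. Its theorem concerns a binary surrogate with a margin loss, an exponential proxy for entropy, unit-norm weights and a warm start. We analyze the original objective and make no claim about that surrogate. We know of no earlier multiclass analysis of RCAD.

**Other regularizers.** Convex logit penalties such as label smoothing select Fisher's discriminant on binary Gaussian data [3]. Adversarial training can increase reliance on spurious features that are correlated with the true ones [4]. In contrast, our noise features are centered and independent of everything else. By Jensen's inequality, no population loss that is convex in the clean logits benefits from using them.

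**Multiclass geometry.** Our baseline is the class-averaging classifier studied in [5]. The effect of optimizer geometry on multiclass test error is studied in [6]. The leading term in our expansion of the RCAD penalty is the frame potential of [7], which favors equal singular values.

**Degenerate objectives.** Flat directions are a known cause of rates slower than $n^{-1/2}$ [8, 9]. Here the next-order term also makes flat directions unstable. We use the classical invariant-cone argument behind saddle avoidance (see [10]), and a kernel-vector argument from low-rank optimization [11].

## 3 RCAD with Many Classes

**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius, $\circ$ is the entrywise product, and $\Pi=I-\mathbf 1\mathbf 1^\top/K$. The label $y$ is uniform on $K$ classes. The input is $x=[x_1,x_2]\in\mathbb R^{r+d}$ with $d\ge1$, where
$$x_1\mid y\sim\mathcal N(\mu_y,\Sigma_1),\qquad x_2\sim\mathcal N(0,\Sigma_2)\ \text{ independently of }(x_1,y).$$
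Both covariances are positive definite unless stated otherwise. The means are distinct, sum to zero and span $\mathbb R^r$. Thus $r\le K-1$, with equality exactly when they are affinely independent. For $K=2$ this is the distribution in [1].

The training set has $n/K$ independent samples from each class, and $\hat{\mathbb E}$ averages over it. We write $n=\infty$ for the population. Let $M=[M_1,0]$ have rows $[\mu_k,0]$. Its estimate $\hat M=K\hat{\mathbb E}[\Pi e_yx^\top]$ is the *class-averaging classifier*. It is also the direction of the first cross-entropy gradient step from zero.

**The objective.** Weights $W=[W_1,W_2]$ lie in $\mathcal V=\{W\in\mathbb R^{K\times(r+d)}:\mathbf 1^\top W=0\}$, which removes the shift invariance of the softmax. Put
$$p=\operatorname{softmax}(Wx),\qquad \rho=p-e_y,\qquad \tilde x=x+\alpha W^\top\rho .$$
Let $\Psi(u)$ be $\log K$ minus the entropy of $\operatorname{softmax}(u)$. Up to a constant, the RCAD loss is $\hat{\mathbb E}[-\log p_y+\lambda\Psi(W\tilde x)]$. With $g=\nabla\Psi(W\tilde x)$ and $J=\operatorname{diag}(p)-pp^\top$, training follows
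$$\dot W=-\hat{\mathbb E}\big[\rho x^\top+\lambda g\tilde x^\top+\theta\lambda\alpha(\rho g^\top W+JWW^\top gx^\top)\big].\tag{1}$$
Here $\theta=1$ gives the full gradient, and $\theta=0$ treats $\tilde x$ as a constant. Both flows preserve $\mathcal V$.

**The large-step regime.** Define
$$\Lambda=\alpha\lambda^2,\qquad a=\Big(\frac{K}{(1+\theta)\lambda\alpha^2}\Big)^{1/3},\qquad \delta=\alpha a^2=\Big(\frac K{1+\theta}\Big)^{2/3}\Lambda^{-1/3}.$$
Except in Proposition 4.1, we take $\lambda\in(0,1]$. For large $\Lambda$ the learned weights have size of order $a$. We fix any $R>0$ and call an initialization *small* if $\|W(0)\|\le Ra$. "Almost every" refers to Lebesgue measure on $\mathcal V$. We measure dependence on noise by
$$\operatorname{spur}=\limsup_{t\to\infty}\frac{\|W_2(t)\|}{\|W(t)\|}.$$

**Informal understanding.** For large $\Lambda$ the logits at $\tilde x$ are close to $-\alpha WW^\top e_y$. The quadratic term of $\Psi$ therefore acts as the penalty $\|WW^\top\|^2$, and training solves $WW^\top W\propto\hat M$. This takes the cube root of each singular value of $\hat M$, turning sampling noise of size $n^{-1/2}$ into weights of size $n^{-1/6}$. The cubic term of $\Psi$ then makes the noise weights grow even without sampling noise.

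## 4 Examples: Does Unlearning Survive More Classes?

Both examples combine independent copies of the two-class problem. The labels are $y\in\{\pm1\}^r$, so $K=2^r$, and $\mu_y=\beta y$ with $\beta>0$. Proofs are in Appendix B.

### 4.1 What happens with two copies?

**Proposition 4.1 (instability at every step size).** *Let $r=2$, $\Sigma_1=0$, $\Sigma_2=\sigma^2I$ and $n=\infty$. Fix any $\alpha,\lambda>0$ and $\theta\in\{0,1\}$. If a positive multiple of $M$ is an equilibrium of (1), then for all sufficiently small $\sigma$ it is linearly unstable in the noise weights.*

With one copy, the same calculation shows that the step suppresses noise weights when it crosses the decision boundary. With two copies, such a step flips both bits and leaves their parity unchanged. The noise weights grow along this parity.

### 4.2 How many samples are needed with many copies?

For a matrix $X$, let $X^{1/3}$ have the same singular vectors and the cube roots of its singular values. Write $\operatorname{acc}(W)$ for test accuracy.

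**Theorem 4.2 (cubic sample complexity).** *Let $\Sigma_1=I$, $\Sigma_2=I$, $\beta^2=16\log r$, $d\ge16K$ and $n<\infty$. For almost every training set, uniformly over small initializations,*
$$\lim_{\Lambda\to\infty}\limsup_{t\to\infty}\big|\operatorname{acc}(W(t))-\operatorname{acc}(\hat M^{1/3})\big|=0 .$$
*As $r\to\infty$, the following limits hold in probability.*

*(a) If $n\ge rKd$, then $\operatorname{acc}(\hat M)\to1$.*

*(b) If $n\le K^3d/r^7$, then $\operatorname{acc}(\hat M^{1/3})\to0$.*

*(c) If $n\ge r^3K^3d$, then $\operatorname{acc}(\hat M^{1/3})\to1$.*

Parts (a) and (b) overlap on a range of sample sizes spanning a factor $K^2/r^8$. In that range the first gradient step from zero classifies almost every test point correctly, and the large-step limit of RCAD misclassifies almost every one.

## 5 Analysis: When Does Large-Step RCAD Unlearn?

**Setup.** We return to general means. Put $V=W/a$, $G=VV^\top$ and $f(V)=VV^\top V$. After dividing time by $Ka$, equation (1) takes the form $\dot V=F(V)$.

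**Lemma 5.1 (RCAD takes a cube root).** *For $\delta\le1$ and $V$ in a fixed ball,*
$$F(V)=\hat M-f(V)+\delta\Big[\Pi(G\circ G)V+\frac\lambda K\big(G\hat M+V\hat M^\top V+\theta\hat MV^\top V\big)\Big]+O(\delta^2).\tag{2}$$
*The derivative of the remainder in $V$ is also $O(\delta^2)$. For small $\delta$, every trajectory with small initialization stays in a fixed ball and satisfies*
$$\limsup_{t\to\infty}\|V(t)-\hat M^{1/3}\|\le C\delta^{1/3}.$$
*The constants depend only on the dimensions, the radii and a bound on a fixed moment of $\|x\|$ under $\hat{\mathbb E}$.*

Let $V_*=M^{1/3}$ and $G_*=V_*V_*^\top$. Let $P$ be the orthogonal projector onto the space of affine dependencies among the means,
$$\mathcal Z=\Big\{v\in\mathbb R^K:\ \sum_kv_k=0,\ \sum_kv_k\mu_k=0\Big\}.$$
The growth of the noise weights is governed by $H=P(G_*\circ G_*)P$.

**Lemma 5.2 (an unstable direction exists).** *We have $H\succeq0$. If $r<K-1$, then $H\ne0$.*

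We can now state the main result.

**Theorem 5.3 (the limit of unlearning).** *Fix the distribution, $R$ and $\zeta\in(0,1)$. There are constants $c,C,\Lambda_0,n_0>0$ such that, for each $n_0\le n\le\infty$, the following holds with probability at least $1-\zeta$. It holds simultaneously for both values of $\theta$, all $\lambda\in(0,1]$ and all $\alpha$ with $\Lambda\ge\Lambda_0$.*

*(i) If the means are affinely independent, every small initialization gives $\operatorname{spur}\le Cn^{-1/2}$.*

*(ii) If they are affinely dependent, almost every small initialization gives*
$$c\,(\Lambda^{-1/6}+n^{-1/6})\ \le\ \operatorname{spur}\ \le\ C\,(\Lambda^{-1/6}+n^{-1/6}).$$

In case (ii), reaching $\operatorname{spur}\le\epsilon$ within this regime requires both $n$ and $\Lambda$ to be at least of order $\epsilon^{-6}$, and that order suffices. No tuning within the regime attains the $\epsilon^{-4}$ dependence that [1] states for two classes.

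The proof separates fast and slow directions. Write $V=V_*+A+B$, where $B$ lies in $\mathcal B=\{[0,X]:PX=X\}$ and $A$ lies in its orthogonal complement $\mathcal A$ within $\mathcal V$. We identify $B$ with its noise block. Set
$$s=\delta^{1/2}+n^{-1/6},\qquad Z=P\hat M_2 .$$

**Lemma 5.4 (the noise weights' update).** *On the event of Theorem 5.3, defined in Appendix A.3, and for small $s$, every trajectory with small initialization eventually stays in*
$$\Omega=\{V_*+A+B:\ \|A\|\le C_1s^2,\ \|B\|\le C_2s\},$$
*where $C_1,C_2$ are constants. On $\Omega$,*
$$\dot B=Z+\delta HB-BB^\top B+O(s^4).\tag{3}$$

The only restoring force in (3) is cubic. It balances sampling noise at $\|B\|\asymp n^{-1/6}$ and balances the instability at $\|B\|\asymp\delta^{1/2}$. When the instability dominates, the limit can be identified.

**Theorem 5.5 (the weights that RCAD creates).** *Suppose $1\le K-1-r\le d$. For every $\epsilon>0$ there is $C_\epsilon$ such that the following holds on the same event whenever $\Lambda\ge C_\epsilon$ and $n\ge C_\epsilon\Lambda$. For almost every small initialization, if the trajectory converges, its limit satisfies*
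$$\Big\|W_2W_2^\top-\alpha P\big[(W_1W_1^\top)\circ(W_1W_1^\top)\big]P\Big\|\le\epsilon\,\|W_2W_2^\top\| .$$
*The trajectory always converges when $\theta=1$ and $n<\infty$.*

The matrix in brackets is the Gram matrix of the tensor squares of the rows of $W_1$. RCAD thus uses the noise coordinates to store a projected quadratic lift of the true weights. The relation contains neither $\lambda$ nor the noise covariance.

**Corollary 5.6 (test error).** *In case (ii) of Theorem 5.3, suppose also that $\Sigma_1=\sigma^2I$, the means have equal norms and $\sum_k\mu_k\mu_k^\top\propto I$. On the same event, for almost every small initialization, the limit superior of RCAD's excess error over the Bayes rule is $\Theta(\Lambda^{-1/3}+n^{-1/3})$. The excess error of $\hat M$ is $O(n^{-1})$.*

Regular polygons with at least four vertices and hypercubes of dimension at least two satisfy these assumptions.

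## 6 Conclusion

In Gaussian linear models trained from small initialization, large-step RCAD unlearns noise at infinite data exactly when the class means form a simplex. For every other arrangement it creates noise weights, and the sample complexity of unlearning is of order $\epsilon^{-6}$.

The rates describe long-run training with $\alpha\lambda^2$ above a threshold that depends on the problem. Some restriction of this kind is necessary, since $\lambda=0$ gives ordinary logistic regression and stopping after one step from zero gives class averaging. We do not treat warm starts or deep networks, and we do not claim that the experiments in [1] lie in this regime.

## Appendix Outline

A. Proofs for Section 5.

B. Proofs for Section 4.

## A Proofs for Section 5

**Informal proof outline.**

- **Lemma 5.1:** A Taylor expansion and the monotonicity of $f$ bring every trajectory near $\hat M^{1/3}$.
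- **Lemma 5.2:** If $H$ vanished, every function on the means would be affine.
- **Lemma 5.4:** The directions in $\mathcal A$ contract at a constant rate, leaving equation (3).
- **Finally,** sampling noise prevents $B$ from staying small when $n^{-1/6}$ dominates. A cone argument does so when $\delta^{1/2}$ dominates.

### A.1 Technical lemmas

We use four published results.

**(T1) A consequence of Dudley's inequality [12].** Let $(X_v)$ be a continuous centered Gaussian process on a bounded subset of $\mathbb R^m$. If $\|X_v\|_{L^2}\le L$ and $\|X_v-X_{v'}\|_{L^2}\le L\|v-v'\|$, then $\mathbb E\sup_v|X_v|\le CL$. The constant depends only on $m$ and the diameter.

**(T2) [13].** Every bounded gradient-flow trajectory of a real-analytic function converges.

**(T3) [14].** For $m\le N$, the singular values of an $m\times N$ standard Gaussian matrix lie in $[\sqrt N-\sqrt m-t,\ \sqrt N+\sqrt m+t]$ with probability at least $1-2e^{-t^2/2}$.

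**(T4) [15].** If $\phi:\mathbb R\to\mathbb R$ is Hölder of order $\gamma\in(0,1)$, then $\|\phi(X)-\phi(Y)\|_{\rm op}\le C_{\phi,\gamma}\|X-Y\|_{\rm op}^\gamma$ for symmetric $X,Y$ of any size. Apply this to the real cube root and the dilations $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. It gives $\|X^{1/3}-Y^{1/3}\|_{\rm op}\le C\|X-Y\|_{\rm op}^{1/3}$ for rectangular matrices, with $C$ absolute.

We also need an elementary fact about $f$.

**Lemma A.1.** *The derivative $Df(V)$ is symmetric, and*
$$\langle\Delta,Df(V)\Delta\rangle\ge\max\{\|\Delta V^\top\|^2,\|V^\top\Delta\|^2\},\qquad \langle\Delta,f(V+\Delta)-f(V)\rangle\ge\frac{\|\Delta\|^4}{12K}.$$

*Proof.* The map $f$ is the gradient of $\|VV^\top\|^2/4$, which gives symmetry. Direct differentiation gives
$$\langle\Delta,Df(V)\Delta\rangle=\|\Delta V^\top\|^2+\|V^\top\Delta\|^2+\operatorname{tr}\big((V^\top\Delta)^2\big).\tag{4}$$
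The trace also equals $\operatorname{tr}((\Delta V^\top)^2)$, so its absolute value is at most each of the other two terms. This proves the first bound. Integrating it along a segment bounds the second inner product below by
$$\int_0^1\|\Delta V^\top+t\Delta\Delta^\top\|^2dt\ge\frac{\|\Delta\Delta^\top\|^2}{12}\ge\frac{\|\Delta\|^4}{12K}.\qquad\square$$

### A.2 Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* Put $\nu=(1+\theta)\lambda/K\le1$, so that $a=\nu\delta^2$. Then $p=\operatorname{softmax}(\nu\delta^2Vx)$, and the logits at $\tilde x$ are $u=\nu\delta^2Vx+\delta G\rho$. Equation (1) becomes
$$F(V)=\hat{\mathbb E}[\xi x^\top]-\frac{K^2}{(1+\theta)\delta}\hat{\mathbb E}[g\rho^\top+\theta\rho g^\top]V,\qquad \xi=-K(\rho+\lambda g+\theta\lambda\delta JGg).\tag{5}$$

Since $\nabla\Psi(0)=0$,
$$g/\delta=\Big(\int_0^1\nabla^2\Psi(tu)\,dt\Big)(\nu\delta Vx+G\rho).$$
So the integrands in (5) are smooth in $(V,\delta,\lambda)$, including at $\delta=0$. Derivatives of the softmax are bounded, and those of $\Psi$ grow at most linearly. On bounded parameter sets, the derivatives of order at most three of the integrands and of $\xi$ are therefore bounded by $C(1+\|x\|)^{m}$ for a fixed $m$. Taylor's theorem in $\delta$ now gives both remainder bounds.

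It remains to compute the coefficients. With $q=\operatorname{softmax}(u)$, we have $g_k=q_k(u_k-\langle q,u\rangle)$. For $u\perp\mathbf 1$ this gives $Kg=u+\Pi(u\circ u)+O(\|u\|^3)$. Hence
$$\rho=-\Pi e_y+O(\delta^2),\qquad Kg/\delta=-Ge_y+\delta\big(\nu Vx+\Pi(G\circ G)e_y\big)+O(\delta^2).$$
The classes are balanced, so $\hat{\mathbb E}[e_ye_y^\top]=I/K$. Therefore
$$\hat{\mathbb E}[\xi x^\top]=\hat M+\frac{\delta\lambda}KG\hat M+O(\delta^2),$$
$$-\frac{K^2}\delta\hat{\mathbb E}[g\rho^\top]=-G+\delta\nu V\hat M^\top+\delta\Pi(G\circ G)\Pi+O(\delta^2).$$
Substituting these and the transpose of the second into (5) gives (2).

Let $\Delta=V-\hat M^{1/3}$. Since $f(\hat M^{1/3})=\hat M$, Lemma A.1 gives
$$\tfrac12\tfrac{d}{dt}\|\Delta\|^2\le-\frac{\|\Delta\|^4}{12K}+C\delta\|\Delta\|$$
on the ball $\|\Delta\|\le R+\|\hat M^{1/3}\|+1$. This ball contains every small initialization, and it is invariant for small $\delta$. Within it, $\limsup\|\Delta\|\le(12KC\delta)^{1/3}$. $\square$

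*Proof of Lemma 5.2.* The rows of $V_*$ are $[Q\mu_k,0]$, where $Q=(M_1^\top M_1)^{-1/3}$ is invertible. For $v\in\mathcal Z$,
$$v^\top Hv=\Big\|Q\Big(\sum_kv_k\mu_k\mu_k^\top\Big)Q\Big\|^2\ge0 .$$
The space $\mathcal Z^\perp$ consists of the restrictions of affine functions to the $K$ means. If $H=0$, the display shows that it also contains the restriction of every quadratic function. It is then closed under entrywise products. It contains the constants and separates the distinct means, so by interpolation it is all of $\mathbb R^K$. Thus $r=K-1$. $\square$

### A.3 Proof of Lemma 5.4

**The event.** We work on the event that:

1. $\hat{\mathbb E}(1+\|x\|)^{2m}\le C$ and $\|\hat M-M\|\le Cn^{-1/2}$.
2. $\|Z\|\ge cn^{-1/2}$, if $r<K-1$.
3. The noise block of $F([V_1,0])$ has norm at most $Cn^{-1/2}$, uniformly over $\|[V_1,0]-V_*\|\le1$, $\delta,\lambda\in[0,1]$ and $\theta$.

Suitable constants give this event probability at least $1-\zeta$. The moment bound follows from Markov's inequality. The matrix $\sqrt n(\hat M-M)$ is centered Gaussian with a law independent of $n$, and $\sqrt nZ\ne0$ almost surely when $P\neq0$. This gives the rest of items 1 and 2.

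For item 3, equation (5) shows that the block equals $\hat{\mathbb E}[\xi x_2^\top]$. When $V_2=0$, the vector $\xi$ does not depend on $x_2$. Condition on all pairs $(x_1,y)$, and suppose that $\hat{\mathbb E}(1+\|x_1\|)^{2m}\le C$. Each entry of the block is then a Gaussian process in $(V_1,\delta,\lambda)$ satisfying (T1) with $L=Cn^{-1/2}$. Markov's inequality finishes the claim. For $n=\infty$ all three items hold deterministically.

From here on, constants may depend on the distribution, $R$ and $\zeta$. We make $s$ small by increasing $\Lambda_0$ and $n_0$.

**Fast directions.** Lemma A.1 gives $\|\hat M^{1/3}-V_*\|^3\le12K\|\hat M-M\|$. With Lemma 5.1, this shows that eventually $\|V-V_*\|\le Cs^{2/3}$.

The column space of $V_*$ is the range of $\Pi-P$, and its row space consists of the true coordinates. An element $A=[A_1,A_2]$ of $\mathcal A$ has $PA_2=0$. Consequently
$$\|A\|^2\le\|(\Pi-P)A\|^2+\|A_1\|^2\le C\big(\|V_*^\top A\|^2+\|AV_*^\top\|^2\big).$$
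By Lemma A.1, equation (2) and continuity, there is a fixed ball around $V_*$ on which
$$\langle A',DF(V)A'\rangle\le-c_1\|A'\|^2\qquad\text{for all }A'\in\mathcal A.\tag{6}$$

We have $V_*^\top B=0$ and $BV_*^\top=0$. Hence $f(V_*+B)=M+f(B)$, and $f(B)\in\mathcal B$. The $\mathcal A$-component of $F(V_*+B)$ is therefore $O(s^2)$. Integrating (6) from $V_*+B$ to $V$ yields
$$\tfrac12\tfrac d{dt}\|A\|^2\le-c_1\|A\|^2+Cs^2\|A\|.$$
So eventually $\|A\|\le C_1s^2$.

**Slow directions.** Let $V_{*1}$ be the true block of $V_*$. Using $PV=[PA_1,B]$ and $A_2^\top B=0$, the $\mathcal B$-component of $f(V)$ is
$$BB^\top B+q_1,\qquad q_1=BA_2^\top A_2+PA_1\big(V_{*1}^\top A_2+A_1^\top(A_2+B)\big).$$
Every term of $q_1$ is at least quadratic in $A$.

Replacing $\hat M$ by $M$ inside the bracket of (2) changes $F$ and $DF$ by $O(s^5)$. At $A=0$, the three terms containing $M$ have no $\mathcal B$-component, because $M_2=0$, $BM^\top=0$ and $PM=0$. The remaining term contributes $P(G\circ G)B$, with $G=G_*+BB^\top$. Thus
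$$F_{\mathcal B}=Z+\delta HB-BB^\top B-q_1+\delta q_2+O(s^4),\tag{7}$$
where the last term also has derivative $O(s^4)$. Here $q_2$ is a polynomial with bounded coefficients, and each of its monomials either contains $A$ or is at least cubic in $B$.

Once $\|A\|\le C_1s^2$, equation (7) gives
$$\tfrac12\tfrac d{dt}\|B\|^2\le Cs^3\|B\|+Cs^2\|B\|^2-(1/K-C\delta)\|B\|^4 .$$
So eventually $\|B\|\le C_2s$. On $\Omega$, equation (7) reduces to (3). $\square$

### A.4 Proof of Theorem 5.3

We first show that almost no trajectory remains near an unstable point. The argument must also cover $\theta=0$, for which $F$ need not be a gradient.

Define the symmetric operator $T(B)\Delta=\delta H\Delta-Df(B)\Delta$ on $\mathcal B$. On $\Omega$,
$$\partial_BF_{\mathcal B}=T(B)+O(s^4),\qquad \partial_AF_{\mathcal B}=O(s^2),\qquad \partial_BF_{\mathcal A}=O(s^2).\tag{8}$$
The first two estimates follow by differentiating (7). The third follows from the second, because $Df$ is symmetric and $DF=-Df+O(s^2)$.

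**Lemma A.2.** *For each $\eta>0$ there is $\eta'>0$ such that the following holds for all sufficiently small $s$. Suppose $\|B_0\|\le C_2s$ and $T(B_0)$ has an eigenvalue at least $\eta s^2$. Then the initializations whose trajectories eventually stay in $\Omega'=\Omega\cap\{\|B-B_0\|\le\eta's\}$ form a null set.*

*Proof.* Let $\ell=\dim\mathcal B$, and split $(0,\eta s^2)$ into $\ell+1$ equal open intervals. One of them contains no eigenvalue of $T(B_0)$. Its midpoint $\kappa>0$ is at distance at least $\gamma=\eta s^2/(2\ell+2)$ from the spectrum. Let $S$ act as $+1$ on the eigenspaces above $\kappa$, and as $-1$ on the other eigenspaces and on $\mathcal A$.

Consider two trajectories that stay in the convex set $\Omega'$ for all $t\ge0$. Their difference satisfies $\dot\Delta=L(t)\Delta$, where $L(t)$ is the average of $DF$ over the segment joining them. On $\Omega'$ we have $\|T(B)-T(B_0)\|_{\rm op}\le C\eta's^2$. By (6) and (8),
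$$\langle S\Delta,(L-\kappa)\Delta\rangle\ge c_1\|\Delta_{\mathcal A}\|^2+(\gamma-C\eta's^2-Cs^4)\|\Delta_{\mathcal B}\|^2-Cs^2\|\Delta_{\mathcal A}\|\|\Delta_{\mathcal B}\|.$$
For small $\eta'$ and $s$, the middle coefficient is at least $\gamma/2$, which has order $s^2$. The square of the cross coefficient has order $s^4$. So the right side is nonnegative for small $s$, and
$$\tfrac d{dt}\langle S\Delta,\Delta\rangle\ge2\kappa\langle S\Delta,\Delta\rangle .$$

Since $\Delta$ is bounded, we must have $\langle S\Delta(0),\Delta(0)\rangle\le0$. The points whose trajectories never leave $\Omega'$ therefore lie on a Lipschitz graph over a subset of the $-1$ eigenspace of $S$. That eigenspace has positive codimension, so the graph is null. Its preimages under the flow at integer times are also null, because these maps are local diffeomorphisms. $\square$

**Affinely dependent means.** By Lemma 5.4, eventually $\|V\|\asymp1$ and $\|B\|\le\|V_2\|\le Cs$. Since $s\asymp\Lambda^{-1/6}+n^{-1/6}$, this proves the upper bound. For the lower bound we show $\limsup\|B\|\ge cs$ in two cases.

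Suppose $\delta^{1/2}\ge s/2$. The top eigenvalue of $T(0)$ is $\delta\|H\|_{\rm op}\ge\|H\|_{\rm op}s^2/4$, and $H\neq0$ by Lemma 5.2. Lemma A.2 with $B_0=0$ gives $\limsup\|B\|\ge\eta's$ for almost every small initialization.

Otherwise $n^{-1/6}\ge s/2$, so $\|Z\|\ge c_2s^3$. Suppose that eventually $\|B\|\le\varrho s$. For a small constant $\varrho$ and small $s$, equation (3) gives
$$\|\dot B-Z\|\le(\|H\|_{\rm op}\varrho+\varrho^3+Cs)s^3\le\|Z\|/2 .$$
Then $\langle Z,B\rangle$ grows at rate at least $\|Z\|^2/2$, which contradicts boundedness.

**Affinely independent means.** Now $\mathcal A=\mathcal V$, so (6) holds in every direction. Integrate it from $[V_1,0]$ to $V$ and use item 3 of the event:
$$\tfrac12\tfrac d{dt}\|V_2\|^2\le-c_1\|V_2\|^2+Cn^{-1/2}\|V_2\| .$$
Thus $\limsup\|V_2\|\le Cn^{-1/2}$. This completes the proof of Theorem 5.3. $\square$

### A.5 Proof of Theorem 5.5

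We start with an exact statement. Suppose that $b\in\mathcal B$ satisfies $(H-bb^\top)b=0$, and that $\Delta\mapsto H\Delta-Df(b)\Delta$ is negative semidefinite on $\mathcal B$. We claim that $N=H-bb^\top$ vanishes.

If $b$ has rank $\dim\mathcal Z$, this follows from $Nb=0$. Otherwise its rank is below $d$, so $be=0$ for some unit vector $e\in\mathbb R^d$. Testing with $\Delta=ve^\top$ for $v\in\mathcal Z$ and using (4) gives $v^\top Nv\le0$. Since $Nb=0$ and $H\succeq0$, we get $\|N\|^2=\operatorname{tr}(NH)\le0$, which proves the claim.

By compactness, for each $\epsilon'>0$ there is $\eta>0$ such that the conditions
$$\|b\|\le2C_2,\qquad\|(H-bb^\top)b\|\le\eta,\qquad\lambda_{\max}\big(\Delta\mapsto H\Delta-Df(b)\Delta\big)\le\eta$$
imply $\|bb^\top-H\|\le\epsilon'$.

We check these conditions for $b=B/\sqrt\delta$ at the limit of a trajectory. For large $C_\epsilon$ we have $s^2\le2\delta$, which gives the first. The limit is a zero of $F$, so (3) gives
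$$\|(H-bb^\top)b\|\le C\big(\sqrt{\Lambda/n}+s\big)\le\eta .$$
For the third, consider the compact set of $B_0$ with $\|B_0\|\le C_2s$ and $\lambda_{\max}(T(B_0))\ge\eta s^2/2$. Take $\eta'$ from Lemma A.2 applied with $\eta/2$, and cover this set by finitely many balls of radius $\eta's/2$ centered in it. A trajectory whose limit lies in the set eventually stays in one of the corresponding regions $\Omega'$. This happens only for a null set of initializations.

Hence $\|BB^\top-\delta H\|\le\epsilon'\delta$. Since $A=O(s^2)$,
$$W_2W_2^\top=a^2\big(BB^\top+O(s^3)\big),\qquad \alpha P\big[(W_1W_1^\top)\circ(W_1W_1^\top)\big]P=a^2\delta\big(H+O(s^2)\big).$$
As $H\ne0$, the result follows for small $\epsilon'$ and $s$. When $\theta=1$ and $n<\infty$, convergence follows from (T2). $\square$

### A.6 Proof of Corollary 5.6

The posterior is $\operatorname{softmax}(Mx/\sigma^2)$, so $M$ is a Bayes rule. The condition $\sum_k\mu_k\mu_k^\top\propto I$ makes $V_*$ a positive multiple of $M$. We show that for $W\in\mathcal V$ near $M$,
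$$c\|W_2\|^2\le\operatorname{excess}(W)\le C\|W-M\|^2 .\tag{9}$$
The corollary then follows from Lemma 5.4, Theorem 5.3 and $\|\hat M-M\|\le Cn^{-1/2}$.

The excess error is the expected posterior gap between the Bayes class $k$ and the predicted class $l$. For a pair $k\ne l$, let $z$ be the coordinate of $x$ along $[\mu_k-\mu_l,0]$. Let $x'=(x_1',x_2)$ collect the other coordinates.

For the upper bound, a disagreement forces $|z|\le C\|W-M\|\|x\|$. For $W$ near $M$ this implies $|z|\le C\|W-M\|\|x'\|$. The posterior gap is at most $C|z|$, and the density is at most $Ce^{-c\|x'\|^2}$. Integrating over $z$ and $x'$ and summing over pairs gives the bound.

For the lower bound, the Bayes cells are the Voronoi cells of the means. The graph joining cells that share a facet is connected. The rows of $W_2$ sum to zero, so the rows for some adjacent pair $k,l$ differ by at least $c\|W_2\|$.

For each adjacent pair, fix a point on the common facet at which $x_2=0$ and no third class ties. Around it fix a small product of balls in $z$, $x_1'$ and $x_2$. On this set, every $W$ near $M$ predicts $k$ or $l$, the density is at least $c$, and a disagreement costs at least $c|z|$. For the pair chosen above, the boundary of $W$ in this set is $z=z_0(x_1')+\langle h,x_2\rangle$ with $\|h\|\ge c\|W_2\|$. So
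$$\operatorname{excess}(W)\ge c\int\big(z_0(x_1')+\langle h,x_2\rangle\big)^2dx'\ge c\|h\|^2 ,$$
because the cross term is odd in $x_2$. This proves (9). $\square$

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

Let the rows of $W$ be $[wk,0]$ for $k\in\{\pm1\}^2$, with $w>0$. Whether $W$ is an equilibrium does not depend on $\sigma$.

Under $p$, the two bits of $k$ are independent with mean $\tau_0y$, where $\tau_0=\tanh(w\beta)$. The logits at $\tilde x$ are $u\langle k,y\rangle$, where $u=w\beta-\alpha w^2(1-\tau_0)$. Under the prediction $q$ at $\tilde x$, the bits are independent with mean $\tau y$, where $\tau=\tanh u$. If $u=0$, then $g=0$ and (1) reduces to the nonzero cross-entropy term. So $u\ne0$ at an equilibrium.

The symmetry $W_2\mapsto-W_2$ makes the linearization of (1) block diagonal. Its noise block is
$$\dot W_2=(N+\sigma^2N')W_2,\qquad N=-\lambda\alpha\,\mathbb E[g\rho^\top+\theta\rho g^\top],$$
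where $N'$ does not depend on $\sigma$. The matrix $N$ commutes with flipping either bit, so the parity vector $v_k=k_1k_2$ is an eigenvector. We compute
$$\langle v,\rho\rangle=-y_1y_2(1-\tau_0^2),\qquad \langle v,g\rangle=\operatorname{Cov}_q\big(k_1k_2,\ u\langle k,y\rangle\big)=2y_1y_2\,u\tau(1-\tau^2).$$
Since $\|v\|^2=4$, the eigenvalue is
$$\tfrac12(1+\theta)\lambda\alpha(1-\tau_0^2)(1-\tau^2)\,u\tanh u>0 .$$
An eigenvalue with positive real part persists for small $\sigma$. $\square$

For one copy, the same computation with $v_k=k$ gives $\frac12(1+\theta)\lambda\alpha(1-\tau_0)(1-\tau^2)u$. This is negative when the step crosses the decision boundary.

### B.2 Proof of Theorem 4.2

Almost surely $\hat M$ has rank $K-1$, so the rows of $\hat M^{1/3}$ are distinct. Accuracy is continuous at such a matrix, because ties have probability zero. The first assertion now follows from Lemma 5.1.

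We have $\hat M-M=\sqrt{K/n}\,\Pi\Gamma$ with $\Gamma$ standard Gaussian. Apply (T3) with $t=\sqrt d/4$ to this matrix and to its noise block, in an orthonormal basis of $\mathbf 1^\perp$. With probability at least $1-4e^{-d/32}$,
$$\|\hat M-M\|_{\rm op}\le2\sqrt{Kd/n},\qquad \hat M\hat M^\top\succeq\hat M_2\hat M_2^\top\succeq\frac{Kd}{4n}\Pi .\tag{10}$$
All nonzero singular values of $M$ equal $\beta\sqrt K$.

**Parts (a) and (c).** Suppose $\beta\ge2$ and $\varepsilon=\|W-M\|_{\rm op}<\beta/(4\sqrt r)$. With probability at least $1-re^{-\beta^2/8}=1-1/r$, a test point has $y_jx_{1,j}\ge\beta/2$ for every $j$. The true logit under $M$ then exceeds all the others by at least $\beta^2$. With probability at least $1-2Ke^{-2r}$, every entry of $(W-M)x$ has magnitude at most $\varepsilon(\beta+2)\sqrt r<\beta^2/2$. Thus
$$\operatorname{acc}(W)\ge1-1/r-2Ke^{-2r}\to1 .$$

For (a), take $W=\hat M$. By (10), $\varepsilon\le2/\sqrt r$. For (c), take $W=(\beta^2K)^{1/3}\hat M^{1/3}$. Since $(\beta^2K)^{1/3}M^{1/3}=M$, (T4) and (10) give
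$$\varepsilon\le C\beta^{2/3}(K^3d/n)^{1/6}\le C\beta^{2/3}/\sqrt r .$$
Both bounds are below $\beta/(4\sqrt r)$ for large $r$.

**Part (b).** We show that every well-conditioned classifier fails on this distribution.

**Lemma B.1.** *Suppose $W\in\mathcal V$ has rank $K-1$, and let $\kappa$ be the ratio of its largest to its smallest nonzero singular value. Then*
$$\operatorname{acc}(W)\le\frac{4r^2\beta^2\kappa^2}{K}+\sqrt{\frac eK}.$$

*Proof.* Scale $W$ so that its smallest nonzero singular value is 1. Then $\|W_1\|^2\le r\kappa^2$. Call a class *light* if its row of $W_1$ has norm at most $1/(2\beta\sqrt r)$. At most $4r^2\beta^2\kappa^2$ classes are not light.

Adding the same independent Gaussian to all logits does not change the prediction. Given $y$, we may therefore take the logits to be $W_1\mu_y+X$, where $X$ is centered Gaussian with covariance $WW^\top+\mathbf 1\mathbf 1^\top/K\succeq I$. The entries of $W_1\mu_y$ at light classes have magnitude at most $1/2$. So a light class $y$ can be predicted correctly only if $X+e_y$ lies in
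$$E_y=\{v:\ v_y\ge v_k\text{ for every light }k\}.$$

The likelihood ratio of $X+e_y$ against $X$ has second moment $\exp(e_y^\top\operatorname{Cov}(X)^{-1}e_y)\le e$. By Cauchy–Schwarz,
$$\Pr(X+e_y\in E_y)\le\sqrt{e\Pr(X\in E_y)} .$$
The sets $E_y$ for light $y$ are disjoint up to null sets, and the law of $X$ does not depend on $y$. By Cauchy–Schwarz again, these bounds sum to at most $\sqrt{eK}$. Adding the classes that are not light and dividing by $K$ proves the lemma. $\square$

By (10), the singular value ratio of $\hat M$ is at most $4+2\beta\sqrt{n/d}$. The ratio for $\hat M^{1/3}$ is its cube root, so
$$\operatorname{acc}(\hat M^{1/3})\le\frac{4r^2\beta^2}{K}\Big(4+2\beta\sqrt{n/d}\Big)^{2/3}+\sqrt{\frac eK}.$$
For $n\le K^3d/r^7$, the right side is $O(\beta^{8/3}r^{-1/3})$, which tends to zero. This completes the proof of Theorem 4.2. $\square$
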